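\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers,sort&compress]{natbib}
\usepackage{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{coro}{Corollary}[section]
\numberwithin{equation}{section}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\dom}{dom}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{\Large A Short Proof of Full Acceleration for a Primal Dual Method with Strongly Convex Dual Component}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract:} This paper gives a short proof of the theorem of Xie and Shi that their primal dual method DPD reduces the gap at rate $O(1/k^2)$ when the dual component is strongly convex. The proof estimates one number, the squared norm of the scaled input to the dual proximal mapping. The primal update bounds it from above and the dual update bounds it from below. Together the two bounds show that a sum of three squares pays for the gap, and no coupling term is left to estimate. One lemma covers the linearized and the exact method, with the original parameters and constants and for every comparison point.

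\medskip
\noindent\textbf{Keywords:} saddle point problem, strongly convex dual component, primal dual gap, full acceleration, potential function.

\medskip
\noindent\textbf{Mathematics Subject Classification:} 90C25, 90C47

\section{Introduction}

\subsection{Saddle Point Problem with Strongly Convex Dual Component}
The problem studied here is
\begin{equation}
\min_{x\in X}\max_y\ \bigl\{L(x,y)=f(x)+\ip{Ax}{y}-g(y)\bigr\},
\label{spp}
\end{equation}
where $A$ is a linear map between Euclidean spaces, $f$ and $g$ are proper closed convex functions, and $X$ is a closed convex set that meets $\dom f$, possibly the whole space. Any constraint on $y$ is included in $g$. We assume that $g-\frac{\mu_g}{2}\|\cdot\|^2$ is convex for some $\mu_g>0$. Image deblurring with smoothed total variation is a typical example.

Xie and Shi \cite{XS} proposed a linearized method LDPD and an exact method EDPD for \eqref{spp}. Their main result \cite[Theorem 3.2]{XS} says that if $\nabla f$ is $L_f$-Lipschitz and $\tau=3/\mu_g$, then the averaged iterates of LDPD satisfy
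\begin{equation}
L(\bar x_{k+1},y)-L(x,\bar y_{k+1})\le
\frac{(2L_f+\tau\|A\|^2)\|x-x_1\|^2+\|y-y_1\|^2/\tau}{k(k+1)}
\label{goal}
\end{equation}
for all $x\in X$ and $y\in\dom g$. The counterpart for EDPD is \cite[Theorem 4.2]{XS}.

\subsection{Recent Advances in Convergence Analysis}
Chambolle and Pock \cite{CP11,CP16} accelerated the primal dual method under strong convexity by varying the step sizes. Chen, Lan and Ouyang \cite{CLO} added Nesterov momentum for a smooth primal component. The analysis in \cite{XS} combines these ideas. Khalafi and Boob \cite{KB} and Driggs, Ehrhardt, Sch\"onlieb and Tang \cite{DEST} later treated closely related methods, in more general settings, that extrapolate the primal variable instead. These proofs follow a common plan. They add two proximal inequalities, split the leftover bilinear term into a telescoping part and an error, absorb the error by Young's inequality, and estimate the bilinear term that survives the summation. The rate $O(1/k^2)$ has also been obtained for other algorithms by Luo \cite{Luo}, starting from a dynamical system, and by Condat, Sadiev and Richt\'arik \cite{CSR}, from a single Lyapunov inequality for a predictor-corrector scheme.

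A second line of work uses the equivalence of the primal dual method with linearized ADMM \cite{CP11} and with Douglas--Rachford splitting \cite{OV}. Potentials that are sums of squares occur in the ADMM analysis of He and Yuan \cite{HY} and in its accelerated versions by Ouyang et al.\ \cite{OCLP} and Xu \cite{Xu}; see also Tian and Yuan \cite{TY} for ADMM with a varying penalty. Davis and Yin \cite{DY} accelerated three-operator splitting with a potential built from an iterate and a subgradient. Their result was transferred to primal dual methods in \cite{OV,CMR}, where it bounds the distance to the solution and involves no Nesterov momentum. For constant step sizes and the rate $O(1/k)$, Lu and Yang \cite{LY} have a four-line proof.

\subsection{Motivation and Contribution}
Our aim is a proof of \eqref{goal} in which the leftover bilinear term never arises. We borrow the ADMM form of the primal subproblem and the shape of the potential from the second line of work. Momentum is handled by the standard estimate found in Tseng \cite{Tseng}. The algorithms and their rates are due to \cite{XS}. The contribution is the argument, which is simpler in two respects.

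(1) The two updates are analyzed separately, as an upper and a lower bound on the same squared norm. The upper bound compares two values of the primal subproblem. The lower bound squares the dual optimality condition. This replaces the splitting of the bilinear term and both of its estimates.

(2) One lemma gives the theorems for both LDPD and EDPD. Beyond it we use only a change of origin and scale, and textbook facts about convex functions.

\subsection{Paper Layout}
Section 2 recalls LDPD and normalizes the gap. Section 3 proves the lemma and the main theorem. Section 4 applies the lemma to EDPD, and Section 5 compares the argument with earlier ones.

\section{Linearized DPD (LDPD)}

\subsection{Iteration of LDPD}
Suppose that $\nabla f$ is $L_f$-Lipschitz. Start from $\bar x_1=x_1\in X$ and $\bar y_1=\hat y_1=y_1$, and write
$\phi_t(u)=f(\hat x_t)+\ip{\nabla f(\hat x_t)}{u-\hat x_t}$
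for the tangent of $f$ at $\hat x_t$.

\noindent\rule{\textwidth}{0.05em}\\
\textbf{For} $t=1,2,\dots$
\begin{align}
\hat x_t&=(1-\theta_t)\bar x_t+\theta_tx_t \label{xhat}\\
x_{t+1}&=\argmin_{u\in X}\ \phi_t(u)+\ip{Au}{\hat y_t}+\|u-x_t\|^2/(2\eta_t) \label{xstep}\\
y_{t+1}&=\argmin_{v}\ g(v)-\ip{Ax_{t+1}}{v}+\|v-y_t\|^2/(2\tau_t) \label{ystep}\\
\hat y_{t+1}&=y_{t+1}+\alpha_{t+1}(y_{t+1}-y_t) \label{yhat}\\
(\bar x_{t+1},\bar y_{t+1})&=(1-\theta_t)(\bar x_t,\bar y_t)+\theta_t(x_{t+1},y_{t+1}) \label{avg}
\end{align}
\textbf{End For}\\
\rule{\textwidth}{0.05em}

For $\theta_t=2/(t+1)$, multiplying \eqref{avg} by $t(t+1)$ and summing shows that $(\bar x_{k+1},\bar y_{k+1})$ is the average of $(x_{t+1},y_{t+1})$, $1\le t\le k$, with weights proportional to $t$.

\subsection{Primal Dual Gap}
Fix a comparison point $x\in X\cap\dom f$, $y\in\dom g$, and put
\[
E_t=L(\bar x_t,y)-L(x,\bar y_t).
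\]
The comparison point need not be a saddle point. We can move it to the origin and rescale the step sizes as follows.

\begin{prop}\label{normal}
For $\tau>0$ let $X^\circ=X-x$, $A^\circ=\tau A$ and
\[
f^\circ(u)=\tau\bigl[f(x+u)-f(x)+\ip{Au}{y}\bigr],\qquad
g^\circ(v)=\tau\bigl[g(y+v)-g(y)-\ip{Ax}{v}\bigr].
\]
Subtracting $x$ from all primal iterates and $y$ from all dual iterates gives the iterates for these data with step sizes $\eta_t/\tau$ and $\tau_t/\tau$. The same holds if $f$ itself is used in place of $\phi_t$. The constants $L_f$, $\|A\|$, $\mu_g$ are multiplied by $\tau$, and
\begin{equation}
f^\circ(0)=g^\circ(0)=0,\qquad
f^\circ(u)+g^\circ(v)=\tau\bigl[L(x+u,y)-L(x,y+v)\bigr].
\label{gap}
\end{equation}
\end{prop}

\begin{proof}
Shift the variables in \eqref{xstep} and \eqref{ystep} and multiply the objectives by $\tau$. Up to additive constants, the results are the subproblems for the new data. The other updates are affine combinations, so they commute with shifts. The remaining claims are immediate from the definitions.
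\end{proof}

\section{Convergence Analysis for LDPD}

\subsection{Preliminary Result}
We use two textbook facts about a function $h$ such that $h-\gamma\|\cdot\|^2$ is convex, with $\gamma>0$. If $z$ minimizes $h$ over a convex set containing $0$, then $h(0)\ge h(z)+\gamma\|z\|^2$. If $s\in\partial h(z)$, then $\ip{s}{z}\ge h(z)-h(0)+\gamma\|z\|^2$.

\begin{lemma}\label{key}
Let $0\in X$ and $f(0)=g(0)=0$. Suppose that \eqref{xstep}--\eqref{yhat} hold with proper convex functions $\phi_t\le f$, and that positive numbers $c$ and $a_t$ satisfy
\begin{equation}
\eta_t=\frac{a_t}{c},\qquad \tau_t=\frac1{a_t},\qquad
\alpha_{t+1}=\frac{a_t}{a_{t+1}},\qquad a_{t+1}^2\le a_t^2+\mu_ga_t.
\label{weights}
\end{equation}
Define
\[
q(u)=c\|u\|^2-\|Au\|^2,\qquad s_t=Ax_t-a_t(\hat y_t-y_t),\qquad
V_t=q(x_t)+\|s_t\|^2+a_t^2\|y_t\|^2.
\]
Then
\begin{equation}
2a_t\bigl[\phi_t(x_{t+1})+g(y_{t+1})\bigr]+q(x_{t+1}-x_t)\le V_t-V_{t+1}.
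\label{onestep}
\end{equation}
\end{lemma}

\begin{proof}
We bound the squared norm of $w=Ax_{t+1}+a_ty_t$ from both sides.

\emph{Primal update.} Since $a_t\hat y_t=a_ty_t+Ax_t-s_t$, the objective of \eqref{xstep} multiplied by $2a_t$ equals
\[
Q(u)=2a_t\phi_t(u)+q(u-x_t)+2a_t\ip{Au}{y_t}+\|Au-s_t\|^2
\]
plus the constant $\|Ax_t\|^2-\|s_t\|^2$. Thus $x_{t+1}$ minimizes $Q$ over $X$, and $Q-c\|\cdot\|^2$ is convex. As $\phi_t(0)\le0$, the first fact gives
\[
V_t\ \ge\ Q(0)+a_t^2\|y_t\|^2\ \ge\ Q(x_{t+1})+c\|x_{t+1}\|^2+a_t^2\|y_t\|^2.
\]
Drop the last square in $Q(x_{t+1})$ and write $c\|x_{t+1}\|^2=q(x_{t+1})+\|Ax_{t+1}\|^2$. This leaves
\begin{equation}
V_t\ \ge\ 2a_t\phi_t(x_{t+1})+q(x_{t+1}-x_t)+q(x_{t+1})+\|w\|^2.
\label{upper}
\end{equation}

\emph{Dual update.} By \eqref{yhat} we have $s_{t+1}=Ax_{t+1}-a_t(y_{t+1}-y_t)$. Hence $w=s_{t+1}+a_ty_{t+1}$, and the optimality condition of \eqref{ystep} reads $s_{t+1}\in\partial g(y_{t+1})$. Expanding the square and applying the second fact to $g$, we get
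\begin{equation}
\|w\|^2\ \ge\ 2a_tg(y_{t+1})+\|s_{t+1}\|^2+(a_t^2+\mu_ga_t)\|y_{t+1}\|^2.
\label{lower}
\end{equation}
The last coefficient is at least $a_{t+1}^2$, so \eqref{upper} and \eqref{lower} give \eqref{onestep}.
\end{proof}

The initialization $\hat y_1=y_1$ means that $s_1=Ax_1$, and therefore
\begin{equation}
V_1=c\|x_1\|^2+a_1^2\|y_1\|^2.
\label{start}
\end{equation}

\subsection{Full Acceleration of LDPD}
The next theorem is \eqref{goal} with an additional nonnegative term on the left.

\begin{theorem}\label{main}
In problem \eqref{spp}, let $\nabla f$ be $L_f$-Lipschitz, and run LDPD with
\begin{equation}
\theta_t=\frac2{t+1},\quad \alpha_t=\frac{t-1}{t},\quad \tau=\frac3{\mu_g},\quad
\tau_t=\frac\tau t,\quad \eta_t=\frac{t}{2L_f+\tau\|A\|^2}.
\label{param}
\end{equation}
Then for all $k\ge1$, $x\in X$ and $y\in\dom g$,
\begin{equation}
k(k+1)E_{k+1}+\frac{(k+1)^2}{\tau}\|y-y_{k+1}\|^2
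\le(2L_f+\tau\|A\|^2)\|x-x_1\|^2+\frac1\tau\|y-y_1\|^2.
\label{bound}
\end{equation}
\end{theorem}

\begin{proof}
Proposition \ref{normal} turns \eqref{param} into the same rule with $\tau=1$ and $\mu_g=3$, and it multiplies both sides of \eqref{bound} by $\tau$. So we may assume that $\tau=1$, $\mu_g=3$, $(x,y)=(0,0)$ and $f(0)=g(0)=0$. Then $E_t=f(\bar x_t)+g(\bar y_t)$.

Since $(t+1)^2\le t^2+3t$, Lemma \ref{key} applies with $a_t=t$ and $c=2L_f+\|A\|^2$. For this $c$ we have $q\ge2L_f\|\cdot\|^2$.

Convexity and smoothness give $\phi_t\le f\le\phi_t+\frac{L_f}2\|\cdot-\hat x_t\|^2$. Because $\phi_t$ is affine and $\bar x_{t+1}-\hat x_t=\theta_t(x_{t+1}-x_t)$,
\begin{align*}
t(t+1)f(\bar x_{t+1})
&\le t(t+1)\phi_t(\bar x_{t+1})+\frac{2tL_f}{t+1}\|x_{t+1}-x_t\|^2\\
&\le t(t-1)f(\bar x_t)+2t\phi_t(x_{t+1})+q(x_{t+1}-x_t).
\end{align*}
Convexity of $g$ gives $t(t+1)g(\bar y_{t+1})\le t(t-1)g(\bar y_t)+2tg(y_{t+1})$. Terms with the factor $t-1$ are absent when $t=1$. Adding these two inequalities and using \eqref{onestep}, we obtain
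\[
t(t+1)E_{t+1}+V_{t+1}\le t(t-1)E_t+V_t.
\]
Hence $k(k+1)E_{k+1}+V_{k+1}\le V_1$. Now \eqref{bound} follows from \eqref{start} and $V_{k+1}\ge(k+1)^2\|y_{k+1}\|^2$.
\end{proof}

This also yields \cite[Corollary 3.1]{XS}, together with its analogue for the last iterate.

\begin{coro}
In the setting of Theorem \ref{main}, if $(x^*,y^*)$ is a saddle point of \eqref{spp}, then $\|\bar y_{k+1}-y^*\|$ and $\|y_{k+1}-y^*\|$ are $O(1/k)$.
\end{coro}

\begin{proof}
Take $(x,y)=(x^*,y^*)$. The point $x^*$ minimizes $L(\cdot,y^*)$ over $X$, and $y^*$ maximizes the strongly concave function $L(x^*,\cdot)$. Therefore $E_{k+1}\ge\frac{\mu_g}2\|\bar y_{k+1}-y^*\|^2$. Insert this in \eqref{bound}.
\end{proof}

\section{Exact DPD (EDPD)}

\subsection{Iteration of EDPD}
EDPD consists of \eqref{xstep}--\eqref{yhat} with $\phi_t=f$, started from $\hat y_1=y_1$. Here $f$ may be nonsmooth. The output is the weighted average
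\[
(\tilde x_{k+1},\tilde y_{k+1})=\frac{2}{k(k+3)}\sum_{t=1}^k(t+1)(x_{t+1},y_{t+1}),
\]
and its gap is $\tilde E_{k+1}=L(\tilde x_{k+1},y)-L(x,\tilde y_{k+1})$.

\subsection{Full Acceleration of EDPD}
The following is \cite[Theorem 4.2]{XS}.

\begin{theorem}
For problem \eqref{spp}, run EDPD with
\[
\alpha_{t+1}=\frac{t+1}{t+2},\qquad \tau=\frac{5}{2\mu_g},\qquad
\tau_t=\frac{\tau}{t+1},\qquad \eta_t=\frac{t+1}{\tau\|A\|^2}.
\]
Then for all $k\ge1$, $x\in X\cap\dom f$ and $y\in\dom g$,
\begin{equation}
\tilde E_{k+1}\le\frac{\tau\|A\|^2\|x-x_1\|^2+4\|y-y_1\|^2/\tau}{k(k+3)}.
\end{equation}
\end{theorem}

\begin{proof}
As before, Proposition \ref{normal} lets us assume that $\tau=1$, $\mu_g=5/2$, $(x,y)=(0,0)$ and $f(0)=g(0)=0$. Take $a_t=t+1$ and $c=\|A\|^2$, so that $q\ge0$ and $V_t\ge0$. Condition \eqref{weights} holds because $2a_t+1\le\frac52a_t$ when $a_t\ge2$. By Jensen's inequality, \eqref{onestep} and \eqref{start},
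\[
k(k+3)\tilde E_{k+1}\le\sum_{t=1}^k2a_t\bigl[f(x_{t+1})+g(y_{t+1})\bigr]
\le V_1=\|A\|^2\|x_1\|^2+4\|y_1\|^2.\qedhere
\]
\end{proof}

\section{Discussions}
The proof of \eqref{goal} in \cite{XS} passes through Propositions 2.1, 3.1, 3.2 and Lemmas 3.1--3.3 of that paper. It reaches a recursion with three consecutive dual iterates and two bilinear terms of unknown sign. Young's inequality is applied with matched weights once in each step and again after summation, and the work is then repeated for EDPD. The later analyses in \cite[Lemmas 3.1--3.2]{DEST} and \cite[Lemmas 4.1--4.2]{KB} carry coupling terms of the same kind.

Here that part of the argument consists of \eqref{upper} and \eqref{lower}. Each concerns a single subproblem, and they are linked by the single number $\|w\|^2$. Expanding $V_t$ recovers the terms that telescope in \cite{XS}, and the square dropped from $Q$ corresponds to the first use of Young's inequality there. What has changed is the derivation. The potential is read off from the value of the primal subproblem at the comparison point, and it is visibly nonnegative, so no final estimate is needed.

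The proof also explains the parameters. The extrapolation weight makes $s_{t+1}$ a subgradient of $g$. The primal step size makes $q$ large enough to cover the linearization error. The constants $3$ and $5/2$ are the largest values of $((a+1)^2-a^2)/a$ for $a\ge1$ and for $a\ge2$. The remaining theorems of \cite{XS}, which recover earlier rates for $\mu_g=0$, are not treated here.

\end{document}
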